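# $P_1$ FINITE ELEMENT METHODS FOR AN ELLIPTIC OPTIMAL CONTROL PROBLEM WITH NEUMANN BOUNDARY CONDITIONS AND STATE CONSTRAINTS ACTIVE UP TO THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze two $P_1$ finite element methods for a state-constrained distributed optimal control problem with a Neumann condition on a polygon, convex or not. The obstacle is continuous and of class $W^{2,\infty}$ near the active set, and the Neumann datum is the normal derivative of an $H^4$ function. No sign condition links the two, so the active set may contain boundary points and reentrant corners. On shape-regular meshes whose element diameters are bounded below by a fixed power of $h$, the $L^2$ error of the control is $O(h|\ln h|^{1/2})$. On quasi-uniform meshes the power of $h$ is optimal, and the estimate fails in three dimensions.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded polygon with Lipschitz boundary. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $a(y,v)=(\nabla y,\nabla v)+(y,v)$. The problem is to find

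$$(\bar y,\bar u)=\operatorname*{argmin}\Big[\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\Big]\tag{1.1}$$

among the pairs $(y,u)\in H^1(\Omega)\times L^2(\Omega)$ that satisfy

$$a(y,v)=(u,v)+\int_{\partial\Omega}gv\,ds\qquad\forall\,v\in H^1(\Omega),\tag{1.2}$$

$$y\le\psi\quad\text{in }\Omega.\tag{1.3}$$

Solutions of (1.2) are continuous on $\bar\Omega$, and the active set is $\mathfrak A=\{x\in\bar\Omega:\bar y(x)=\psi(x)\}$. Our assumptions are:

(i) $y_d\in L^2(\Omega)$ and $\beta>0$;

(ii) $g=\partial\zeta_g/\partial n$ for some $\zeta_g\in H^4(\Omega)$;

(iii) $\psi\in C(\bar\Omega)$, and $\psi\in W^{2,\infty}(\Omega\cap O)$ for some open set $O\supset\mathfrak A$.

In particular, every $\psi\in W^{2,\infty}(\Omega)$ is allowed.

Let $Sf\in H^1(\Omega)$ be defined by $a(Sf,v)=(f,v)$ for all $v\in H^1(\Omega)$. Put $V=S(L^2(\Omega))$ and $\mathscr L=-\Delta+1$. Eliminating the control $\bar u=\mathscr L\bar y$ gives

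$$\bar y=\operatorname*{argmin}_{y\in K_g}\Big[\frac12\|y-y_d\|^2+\frac\beta2\|\mathscr Ly\|^2\Big],\qquad K_g=\{y\in\zeta_g+V:\ y\le\psi\}.\tag{1.4}$$

Brenner, Oh and Sung [4] studied two $P_1$ finite element methods (FEMs) for (1.4). Under the hypothesis

$$\partial\psi/\partial n>g\quad\text{on }\partial\Omega,\tag{1.5}$$

they proved

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\big(|\ln h|^{1/2}h+h^\tau\big).\tag{1.6}$$

Here $\tau=1$ if $\Omega$ is convex or the mesh is suitably graded. For quasi-uniform meshes on a nonconvex polygon, $\tau\in(\frac12,1)$ is the index of elliptic regularity. Condition (1.5) keeps $\mathfrak A$ away from $\partial\Omega$ [6], which makes interior regularity and interior error estimates applicable. It excludes even a constant obstacle with $g=0$.

Our goal is to remove (1.5). Under (i)–(iii), and on the meshes of Section 3, we prove for both methods that

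$$\|\bar u-\bar u_h\|\le Ch(1+|\ln h|)^{1/2}.\tag{1.7}$$

These meshes include the quasi-uniform and graded ones. Thus (1.6) survives contact with the boundary, and its term $h^\tau$ is needed only for the state (Theorem 5.1).

For Dirichlet conditions and interior active sets, the order $h|\ln h|$ was obtained in [8], and estimates like (1.6) on nonconvex domains were obtained in [2, 3, 16]. The preprint [21] gives an $O(h)$ bound for a Dirichlet problem on smooth planar domains. The analyses we know that permit contact with a Neumann boundary require a smooth or convex domain. They give $O(h^{1-\epsilon})$ in the plane [9, 17], and $O(h|\ln h|)$ in the presence of control bounds [14].

We keep the framework of [5, 2, 4] and add two main ingredients. The first is a regularity theory up to the boundary: $\bar y$ is of class $W^{2,\infty}$ near every active point, including reentrant corners, except possibly at convex corners that are isolated in $\mathfrak A$. The second is a one-sided estimate on $\mathfrak A$. Near a corner we use the discrete constraint at a slightly displaced point, chosen so that the variation of the singular function compensates for its discretization error.

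Section 2 treats the continuous problem and Section 3 describes the FEMs. Section 4 contains finite element estimates, and Section 5 the convergence analysis. Section 6 concerns sharpness and three dimensions, and Section 7 contains concluding remarks.

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Constants may depend on $\Omega$, the data and the mesh constants of Section 3, but not on $h$. We set $\Omega_r(x)=\Omega\cap B_r(x)$ and $\|\cdot\|_\infty=\|\cdot\|_{L^\infty(\Omega)}$.

## 2. The Continuous Problem

**Corner Singularities**

Let $\mathcal C$ be the set of corners. At $c\in\mathcal C$ we use polar coordinates $(r,\theta)$ in which $\Omega$ is locally the sector $0<\theta<\omega_c$, where $\omega_c\in(0,2\pi)\setminus\{\pi\}$. Define

$$\lambda_c=\pi/\omega_c>\tfrac12,\qquad s_{c,k}=\chi(r)\,r^{k\lambda_c}\cos(k\lambda_c\theta)\quad(k\ge1).$$

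Here $\chi$ is smooth, equals $1$ for $r\le R_0$ and vanishes for $r\ge2R_0$, and the sets $\Omega_{4R_0}(c)$ are disjoint sectors. Note that $k\lambda_c\neq1$.

We use the following result from [13, Section 4.4]. Suppose $1<p<\infty$, no $k\lambda_c$ equals $2-2/p$, and $f\in L^p(\Omega)$. Then

$$Sf=z_0+\sum_{c\in\mathcal C}\ \sum_{0<k\lambda_c<2-2/p}b_{c,k}s_{c,k},\qquad \|z_0\|_{W^{2,p}(\Omega)}+\sum|b_{c,k}|\le C_p\|f\|_{L^p(\Omega)},\tag{2.1}$$

and $\partial z_0/\partial n=0$. Hence $S:L^p(\Omega)\to C(\bar\Omega)$ is bounded for every $p>1$. The sum is empty for $p=4/3$, so

$$\|Sf\|_{C^{0,1/2}(\bar\Omega)}+\|Sf\|_{W^{1,4}(\Omega)}\lesssim\|Sf\|_{W^{2,4/3}(\Omega)}\lesssim\|f\|_{L^{4/3}(\Omega)}.\tag{2.2}$$

**Lagrange Multiplier $\nu$**

Since $V$ contains the constants, $K_g$ is nonempty and (1.4) has a unique solution. Let $w=\psi-\bar y\ge0$. Optimality is equivalent to

$$(\bar y-y_d,z)+\beta(\bar u,\mathscr Lz)\ge0\qquad\forall\,z\in V\text{ with }z\le w.\tag{2.3}$$

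The smooth functions with zero normal derivative belong to $V$, and they are dense in $C(\bar\Omega)$ by the Stone–Weierstrass theorem. As (2.3) holds for all $z\le0$ in $V$, there is a finite measure $\nu\ge0$ on $\bar\Omega$ with

$$(\bar y-y_d,z)+\beta(\bar u,\mathscr Lz)=-\int_{\bar\Omega}z\,d\nu\qquad\forall\,z\in V.\tag{2.4}$$

Approximating $w$ uniformly from below in (2.3) gives $\int w\,d\nu=0$. Thus $\nu$ is supported in $\mathfrak A$.

Put $U=S(y_d-\bar y)-\beta\bar u$. Then $(U,f)=\int Sf\,d\nu$ for $f\in L^2(\Omega)$, so $U$ and $\bar u$ belong to $L^p(\Omega)$ for all $p<\infty$. The function $\bar z=\bar y-\zeta_g\in V$ satisfies

$$\Delta\bar z=\beta^{-1}U+F,\qquad F=\bar z-\beta^{-1}S(y_d-\bar y)+\mathscr L\zeta_g\in V+H^2(\Omega)\subset C(\bar\Omega).\tag{2.5}$$

For both $v=U$ and $v=\Delta\bar z$ there is a finite signed measure $\mu$ on $\bar\Omega$ such that

$$(v,-\Delta z)=\int_{\bar\Omega}z\,d\mu\qquad\forall\,z\in V.\tag{2.6}$$

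For $U$ it is $\nu-U\,dx$. By Green's formula, $F$ contributes $-\Delta F\,dx+(\partial F/\partial n)\,ds$.

**Local Coordinates**

Fix $c\in\bar\Omega$ and a complex coordinate $\xi=re^{i\theta}$ centered at $c$. If $c\in\partial\Omega$, choose it so that $\Omega$ is locally $0<\theta<\omega$, and put $\lambda=\pi/\omega$. If $c\in\Omega$, put $\lambda=1$. Let $t=\xi^\lambda$.

We regard functions near $c$ as functions of $t$ on a small disc $\mathbb D$ centered at $0$, after even reflection in the real axis if $c\in\partial\Omega$. Let $\mu^*$ be the image of $\mu$ in $\mathbb D$, plus its mirror image if $c\in\partial\Omega$.

Let $\Theta\in C_c^\infty(\mathbb D)$, even if $c\in\partial\Omega$. Then $z=\Theta(\xi^\lambda)$ belongs to $V$: its normal derivative vanishes, and $\Delta z=\lambda^2r^{2\lambda-2}\Delta_t\Theta$ is square integrable because $\lambda>\frac12$. So (2.6) gives $-\Delta_tv=\mu^*$ in $\mathbb D$, that is,

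$$v(t)=\frac1{2\pi}\int_{\mathbb D}\ln\frac1{|t-t'|}\,d\mu^*(t')+\text{a harmonic function}.\tag{2.7}$$

The image of $U\,dx$ has a density in $L^{1+\delta}(\mathbb D)$ for some $\delta>0$, and hence a continuous potential. Therefore

$$U=P+\text{a continuous function},\qquad P(t)=\frac1{2\pi}\int_{\mathbb D}\ln\frac1{|t-t'|}\,d\nu^*(t').\tag{2.8}$$

The potential $P$ is lower semicontinuous and bounded below.

**Regularity of $\bar y$ up to the Boundary**

Fix $p>2$ so large that $[2-2/p,2)$ contains none of the numbers $k\lambda_c$. By (2.1),

$$\bar z=\bar z_0+\sum_{c\in\mathcal C}\sum_{0<k\lambda_c<2}\bar b_{c,k}s_{c,k},\qquad\bar z_0\in W^{2,p}(\Omega).\tag{2.9}$$

In the interior, the idea behind the next two results goes back to Frehse [11] and Caffarelli and Friedman [7]; see also [8].

**Lemma 2.1.** *The matrix $D^2\bar z_0-\frac1{2\beta}UI$ belongs to $L^\infty(\Omega)$.*

*Proof.* Its trace is bounded by (2.5). Fix $c\in\bar\Omega$. Let $z=\bar z_0$ if $c$ is a corner and $z=\bar z$ otherwise. Near $c$ the difference $z-\bar z_0$ is smooth, $z\in W^{2,p}$, and $\Delta z=v:=\Delta\bar z$. Since $4\partial_\xi^2z=z_{11}-z_{22}-2iz_{12}$, it suffices to bound $\partial_\xi^2z$ near $c$.

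Let $\mathcal D=\xi\partial_\xi=\lambda t\partial_t$, $\bar{\mathcal D}=\lambda\bar t\partial_{\bar t}$ and $q=2/\lambda$. Then $r^2=|t|^q$ and $\mathcal Dr^2=\bar{\mathcal D}r^2=r^2$. By the Neumann condition, $z\in W^{2,p}_{loc}(\mathbb D\setminus\{0\})$, and $4\mathcal D\bar{\mathcal D}z=r^2v$ there. Define

$$\Psi=\mathcal D(\mathcal D-1)z,$$

which equals $\xi^2\partial_\xi^2z$ in $\Omega$. By (2.7), in the sense of distributions on $\mathbb D\setminus\{0\}$,

$$\bar{\mathcal D}\Psi=\frac14r^2\mathcal Dv=-\frac{\lambda}{16\pi}\int_{\mathbb D}\frac{r^2t}{t-t'}\,d\mu^*(t')+r^2tH_1(t),\tag{2.10}$$

where $H_1$ is holomorphic in $\mathbb D$.

Consider the kernel

$$\mathcal K(t,t')=\frac{t\,(|t'|^q-|t|^q)}{t-t'}+|t'|^q\sum_{1\le k<q}(t/t')^k,$$

where the second term is $0$ if $t'=0$. We claim that $|\mathcal K(t,t')|\lesssim|t|^q$.

- If $|t'|\le|t|/2$, this is immediate.
- If $|t|/2\le|t'|\le2|t|$, it follows from $\big||t'|^q-|t|^q\big|\lesssim|t|^{q-1}|t-t'|$.
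- If $|t'|\ge2|t|$, it follows from the identity $\mathcal K=-|t'|^q\sum_{k\ge q}(t/t')^k-|t|^qt/(t-t')$.

In particular $\mathcal K$ is bounded near $t=t'$, so $\bar{\mathcal D}\mathcal K=-r^2t/(t-t')$ as distributions in $t\ne0$. Comparing with (2.10), we find

$$\Psi=\frac\lambda{16\pi}\int_{\mathbb D}\mathcal K(t,t')\,d\mu^*(t')+r^2tH_1+H=H+O(r^2),$$

where $H=\sum_{k\in\mathbb Z}\gamma_kt^k$ is holomorphic in $\mathbb D\setminus\{0\}$.

Since $z\in W^{2,p}$, the function $r^{-2}H$ belongs to $L^p(r\,dr\,d\theta)$ near $0$. As $|\gamma_k|r^{k\lambda}$ is at most the circular mean of $|H|$, we can have $\gamma_k\neq0$ only if $k\lambda>2-2/p$. By the choice of $p$ this means $k\lambda\ge2$. Hence $\Psi=O(r^2)$. □

**Proposition 2.2.** *Let $\mathcal C_0=\mathcal C\setminus\mathfrak A$. There is a set $\mathcal C_1\subset\mathfrak A$ of convex corners such that:*

(a) *$\bar y$ is of class $W^{2,\infty}$ near every point of $\bar\Omega\setminus(\mathcal C_0\cup\mathcal C_1)$.*

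(b) *For each $c\in\mathcal C_1$ there is $\kappa\in(1,2)$ such that $w\gtrsim r^\kappa$ and $|D^2\bar y|\lesssim r^{\kappa-2}$ near $c$.*

(c) *$\nabla w(c)=0$ at every reentrant corner $c\in\mathfrak A$.*

*Proof.* Recall that $\zeta_g\in C^2(\bar\Omega)$. If $c\notin\mathfrak A\cup\mathcal C$, then $P$ is bounded near $0$, and (a) follows from Lemma 2.1.

Let $c\in\mathfrak A$ be a corner. By (iii) and (2.9),

$$w=L-\sum_{0<k\lambda<2}\bar b_{c,k}\,r^{k\lambda}\cos(k\lambda\theta)+O(r^{2-2/p}),$$

where $L$ is linear in $x-c$. The explicit terms have distinct degrees of homogeneity, all less than $2-2/p$.

If $c$ is reentrant, each nonzero term changes sign in the sector. Since $w\ge0$, all of them vanish. This proves (c).

If $c$ is convex, then $\lambda>1$ and $L\ge0$ in the sector. The only possible singular term is $br^\lambda\cos(\lambda\theta)$, with $b=0$ when $\lambda\ge2$. We put $c$ in $\mathcal C_1$ in the following two cases.

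- $L$ is positive on both edges, away from $c$. Then $w\gtrsim r$.
- $L$ vanishes on an edge and $b\neq0$. Then $w\ge0$ forces $L\not\equiv0$, and $b\cos(\lambda\theta)=|b|$ on that edge. Hence $w\gtrsim r^\lambda$.

In both cases $c$ is isolated in $\mathfrak A$, so $|U|\lesssim|\ln r|$ near $c$ by (2.8). Lemma 2.1 gives (b), with $\kappa=\lambda$ if $\lambda<2$ and $\kappa=3/2$ otherwise.

It remains to prove (a) for $c\in\mathfrak A\setminus\mathcal C_1$. If $c$ is a corner, we have just seen that its singular coefficients vanish and that $L$ vanishes on an edge. So in all cases $w$ is $C^1$ near $c$, and Lemma 2.1 and (2.8) give

$$D^2w\le\Big(C_*-\frac P{2\beta}\Big)I\qquad\text{a.e. near }c.$$

Every $x\in\mathfrak A$ near $c$ is the endpoint of a segment in $\bar\Omega$ whose direction $e$ satisfies $\partial_ew(x)=0$. At boundary points we take the segment along an edge. If $P(x)>2\beta C_*$, lower semicontinuity makes $w$ strictly concave on this segment near $x$. (For a segment on $\partial\Omega$, pass to the limit from interior segments.) This contradicts $w\ge0=w(x)$. Thus $P\le2\beta C_*$ on $\operatorname{supp}\nu^*$ near $0$.

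We finish with a classical argument of potential theory (cf. [15, Chapter I]). If $0\notin\operatorname{supp}\nu^*$, then $P$ is bounded near $0$. Otherwise, for small $t$, let $t^*$ be a nearest point of $\operatorname{supp}\nu^*$. Then $|t^*-t'|\le2|t-t'|$ on the support, so $P(t)\le P(t^*)+C$. Hence $U$ is bounded near $c$, and Lemma 2.1 gives (a). □

## 3. The Discrete Problems

Let $\mathscr T_h$ be a shape-regular family of conforming triangulations, with element diameters $h_T$ and $h=\max h_T$. We assume that

$$\min_{T\in\mathscr T_h}h_T\gtrsim h^m\quad\text{for a fixed }m\ge1.\tag{3.1}$$

This holds for quasi-uniform meshes and for the usual meshes graded towards corners. Let $V_h$ be the continuous $P_1$ space and $I_h$ the nodal interpolation operator, and set

$$K_h=\{y_h\in V_h:y_h\le I_h\psi\},\qquad\ell_h=(1+|\ln h|)^{1/2},\qquad\varepsilon=h\,\ell_h.$$

The two methods are those of [4].

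**3.1. The First $P_1$ Finite Element Method.** Define $\mathscr L_{h,g}:H^1(\Omega)\to V_h$ by

$$(\mathscr L_{h,g}y,v_h)=a(y,v_h)-\int_{\partial\Omega}gv_h\,ds\qquad\forall\,v_h\in V_h,$$

and let $\mathscr L_h=\mathscr L_{h,0}$ be its linear part. The method is

$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\Big[\frac12\|y_h-y_d\|^2+\frac\beta2\|\mathscr L_{h,g}y_h\|^2\Big],\qquad\bar u_h=\mathscr L_{h,g}\bar y_h.\tag{3.2}$$

**3.2. The Second $P_1$ Finite Element Method.** Let $(v_h,\phi_h)_h=\int_\Omega I_h(v_h\phi_h)\,dx$ be the lumped inner product on $V_h$. It satisfies (cf. [20] and [4, (6.4)–(6.5)])

$$(v_h,v_h)_h\approx\|v_h\|^2,\qquad|(v_h,\phi_h)_h-(v_h,\phi_h)|\lesssim h\|\nabla v_h\|\,\|\phi_h\|.\tag{3.3}$$

Define $\tilde{\mathscr L}_{h,g}y\in V_h$ by $(\tilde{\mathscr L}_{h,g}y,v_h)_h=(\mathscr L_{h,g}y,v_h)$ for all $v_h\in V_h$. The method is

$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\Big[\frac12\|y_h-y_d\|^2+\frac\beta2(\tilde{\mathscr L}_{h,g}y_h,\tilde{\mathscr L}_{h,g}y_h)_h\Big],\qquad\bar u_h=\tilde{\mathscr L}_{h,g}\bar y_h.\tag{3.4}$$

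We treat the methods together, since both solutions satisfy

$$(\bar y_h-y_d,y_h-\bar y_h)+\beta\,a(\bar u_h,y_h-\bar y_h)\ge0\qquad\forall\,y_h\in K_h.\tag{3.5}$$

## 4. Preliminary Estimates

**4.1. The Operators $I_h$, $R_h$ and $E_h$.** Let $R_h$ and $Q_h$ be the orthogonal projections onto $V_h$ for $a(\cdot,\cdot)$ and $(\cdot,\cdot)$. For $p\in\{4/3,2\}$ we have the standard estimate

$$\|v-I_hv\|_{H^1(\Omega)}+\|v-I_hv\|_\infty\lesssim h^{2-2/p}|v|_{W^{2,p}(\Omega)},\tag{4.1}$$

which also holds on any union of triangles. Recall the Sobolev inequality

$$\|v\|_{L^q(\Omega)}\lesssim\sqrt q\,\|v\|_{H^1(\Omega)}\qquad(2\le q<\infty).\tag{4.2}$$

With $q=2+|\ln h|$, an inverse estimate and (3.1), it gives

$$\|v_h\|_\infty\lesssim\ell_h\|v_h\|_{H^1(\Omega)}\qquad\forall\,v_h\in V_h.\tag{4.3}$$

Consequently,

$$\|v-R_hv\|_\infty\lesssim\ell_hh^{2-2/p}|v|_{W^{2,p}(\Omega)},\qquad p\in\{4/3,2\}.\tag{4.4}$$

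For $f\in L^{4/3}(\Omega)$ we have $(v-R_hv,f)=a(v-R_hv,Sf-I_hSf)$. So (2.2) and (4.1) imply

$$\|v-R_hv\|_{L^4(\Omega)}\lesssim h^{1/2}\|v-R_hv\|_{H^1(\Omega)}\qquad\forall\,v\in H^1(\Omega).\tag{4.5}$$

As in [2, 4], let $E_h=S\mathscr L_h:V_h\to V$, so that $R_hE_hv_h=v_h$. From (2.2), (4.1), (4.4) and (4.5) we get

$$\|\bar y-R_h\bar y\|\lesssim h,\qquad\|v_h-E_hv_h\|\lesssim h\|\mathscr L_hv_h\|,\tag{4.6}$$

$$\|v_h\|_{H^1(\Omega)}+\|v_h\|_\infty\lesssim\|\mathscr L_hv_h\|.\tag{4.7}$$

Finally, (1.2) implies

$$\mathscr L_h(R_h\bar y-\bar y_h)=Q_h\bar u-\mathscr L_{h,g}\bar y_h.\tag{4.8}$$

**4.2. Local Estimates.** A *cutoff on scale $r$* is a smooth function $\eta$ with $0\le\eta\le1$ and $|D^j\eta|\lesssim r^{-j}$ for $j=1,2$. The next lemma uses the superapproximation technique of [18, 10].

**Lemma 4.1.** *Let $\eta$ be a cutoff on scale $r\in[h,1]$. Let $A$ be the union of the triangles that meet $\operatorname{supp}\eta$, and $A'$ the union of those on which $\eta$ is not constant. Suppose that $v_h\in V_h$ and $f\in L^2(\Omega)$ satisfy $a(v_h,I_h(\eta\phi))=(f,I_h(\eta\phi))$ for all $\phi\in C(\bar\Omega)$.*

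(a) *If $f=0$, then $\|\eta\nabla v_h\|\lesssim r^{-1}\|v_h\|_{L^2(A)}$.*

(b) *If $\partial\eta/\partial n=0$ on $\partial\Omega$, then for all $\phi_h\in V_h$,*

$$|a(I_h(\eta v_h),\phi_h)|\lesssim\big(\|f\|_{L^2(A)}+r^{-1}\|\nabla v_h\|_{L^2(A')}+r^{-2}\|v_h\|_{L^2(A')}\big)\|\phi_h\|_{L^2(A)}.$$

*Proof.* For continuous, piecewise $H^2$ functions $v$, interpolation and inverse estimates give

$$|a(v-I_hv,\phi_h)|\lesssim\sum_Th_T|v|_{H^2(T)}\|\phi_h\|_{H^1(T)}\lesssim\sum_T|v|_{H^2(T)}\|\phi_h\|_{L^2(T)}.\tag{4.9}$$

On each triangle, $|D^2(\eta^2v_h)|\lesssim r^{-1}\eta|\nabla v_h|+r^{-2}|v_h|$. If $f=0$, it follows that

$$\begin{aligned}\|\eta\nabla v_h\|^2&\le a\big(v_h,\eta^2v_h-I_h(\eta^2v_h)\big)-2(\eta\nabla v_h,v_h\nabla\eta)\\&\lesssim r^{-1}\|\eta\nabla v_h\|\,\|v_h\|_{L^2(A)}+r^{-2}\|v_h\|^2_{L^2(A)}.\end{aligned}$$

This proves (a). If $\partial\eta/\partial n=0$, integration by parts gives

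$$\begin{aligned}a(I_h(\eta v_h),\phi_h)={}&a(I_h(\eta v_h)-\eta v_h,\phi_h)-(2\nabla\eta\cdot\nabla v_h+v_h\Delta\eta,\phi_h)\\&+a(v_h,\eta\phi_h-I_h(\eta\phi_h))+(f,I_h(\eta\phi_h)).\end{aligned}$$

The first three terms involve only $A'$. Part (b) follows from (4.9) and the bounds $h_T|\eta\phi_h|_{H^2(T)}\lesssim r^{-1}\|\phi_h\|_{L^2(T)}$ and $\|I_h(\eta\phi_h)\|\lesssim\|\phi_h\|_{L^2(A)}$. □

**Lemma 4.2.** *Let $x\in\bar\Omega$ and $r\in[h,1]$. If $v\in H^1(\Omega)\cap C(\bar\Omega)$ vanishes in $\Omega_{6r}(x)$, then*

$$\|R_hv\|_{H^1(\Omega_r(x))}+\ell_h^{-1}|R_hv(x)|\lesssim(h/r)^{1/2}\|v-I_hv\|_{H^1(\Omega)}.$$

*Proof.* Hölder's inequality and (4.5) give $\|R_hv\|_{L^2(\Omega_{6r}(x))}\lesssim(rh)^{1/2}\|v-I_hv\|_{H^1(\Omega)}$. Apply Lemma 4.1(a) with a cutoff that equals $1$ on $B_{4r}(x)$ and is supported in $B_{5r}(x)$. We obtain

$$\|\nabla R_hv\|_{L^2(\Omega_{4r}(x))}+r^{-1}\|R_hv\|_{L^2(\Omega_{4r}(x))}\lesssim(h/r)^{1/2}\|v-I_hv\|_{H^1(\Omega)}.$$

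The pointwise bound follows by applying (4.3) to $I_h(\eta R_hv)$, where $\eta$ equals $1$ on $B_r(x)$ and is supported in $B_{2r}(x)$. □

**4.3. Pointwise Estimates for $R_h$.** Green's functions and weighted norms are the classical tools for pointwise estimates [12, 19]. The Neumann problem on graded meshes is treated in [1]. We need a version that holds up to the corners without grading.

**Lemma 4.3.** *Let $x_0\in\bar\Omega$ and $\sigma(x)=h+\operatorname{dist}(x,\mathcal C\cup\{x_0\})$. Uniformly in $x_0$,*

$$|(R_hv-I_hv)(x_0)|\lesssim\ell_hh^2\|\sigma^{-1}D^2v\|\qquad\forall\,v\in H^2(\Omega).$$

*Proof.* Define $G_h\in V_h$ by $a(G_h,\phi_h)=\phi_h(x_0)$ for all $\phi_h\in V_h$. By (4.3), $\|G_h\|_{H^1(\Omega)}\lesssim\ell_h$.

*Step 1.* Suppose that $r\in[h,1]$, that $x_0\notin B_{9r}(x)$, and that $\Omega_{9r}(x)$ is a disc or a half-disc centered at $x$. We omit $x$ from the notation. We claim that every $\varphi\in H^1(\Omega)$ that vanishes outside $B_r$ satisfies

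$$|a(\varphi,G_h)|\lesssim r^{-1}\big(h\|\nabla\varphi\|+\|\varphi\|\big)\|G_h\|_{H^1(\Omega_{9r})}.\tag{4.10}$$

Let $\gamma$ be the mean of $G_h$ over $\Omega_{4r}$. Put $z_h=I_h(\eta(G_h-\gamma))$, where $\eta$ is a radial cutoff that equals $1$ on $B_{2r}$ and is supported in $B_{3r}$. Apply Lemma 4.1(b) with $f=-\gamma$. By the Poincaré inequality and the Riesz representation theorem, there is $f_0\in L^2(\Omega)$, vanishing outside $\Omega_{4r}$, such that

$$a(z_h,\phi_h)=(f_0,\phi_h)\quad\forall\,\phi_h\in V_h,\qquad\|f_0\|\lesssim r^{-1}\|G_h\|_{H^1(\Omega_{4r})}.$$

Let $z=Sf_0$. By (2.2) and Hölder's inequality,

$$\|z\|_{H^1(\Omega_{9r})}\lesssim r^{1/2}\|f_0\|_{L^{4/3}(\Omega)}\lesssim r\|f_0\|.$$

Interior regularity, after even reflection in the case of a half-disc, then gives $|z|_{H^2(\Omega_{7r})}\lesssim\|f_0\|$.

Let $\tilde z=z+\tilde\eta(I_hz-z)$, where the cutoff $\tilde\eta$ equals $1$ on $B_{5r}$ and is supported in $B_{6r}$. Since $\tilde z=I_hz$ on the supports of $f_0$ and $z_h$,

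$$a(z-z_h,\tilde z-z_h)=(f_0,I_hz-z_h)-a(z_h,I_hz-z_h)=0.$$

Hence $\|z-z_h\|_{H^1(\Omega)}\le\|z-\tilde z\|_{H^1(\Omega)}\lesssim h\|f_0\|$. As $G_h=z_h+\gamma$ on $\Omega_r$, we have

$$a(\varphi,G_h)=a(\varphi,z_h-z)+(\varphi,f_0+\gamma),$$

and (4.10) follows.

*Step 2.* We use a Whitney covering. There are discs $B_{r_i}(x_i)$ with $r_i\le1$ such that:

- the discs $B_{r_i/2}(x_i)$ cover $\bar\Omega$;
- the discs $B_{9r_i}(x_i)$ have bounded overlap, and $\sigma\approx r_i$ on each of them;
- Step 1 applies whenever $r_i\ge h$.

To construct them, put $r(x)=\delta\sigma(x)$ with $\delta>0$ small and depending only on $\Omega$. Choose a maximal set of points $x\in\bar\Omega$ for which the discs $B_{r(x)/10}(x)$ are disjoint. Use $B_{r(x)}(x)$ if $\operatorname{dist}(x,\partial\Omega)\ge9r(x)$. Otherwise use the disc of radius $20r(x)$ about a nearest boundary point.

For $r_i<h$, (4.10) holds by the Cauchy–Schwarz inequality. Now split $\varphi=v-I_hv$ by a subordinate partition of unity with gradients $O(r_i^{-1})$, and sum (4.10). Since $r_i\gtrsim h$, we obtain

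$$|(R_hv-I_hv)(x_0)|=|a(\varphi,G_h)|\lesssim\ell_h\big(h\|\sigma^{-1}\nabla\varphi\|+\|\sigma^{-1}\varphi\|\big).$$

The lemma follows because $\max_T\sigma\le2\min_T\sigma$ on every triangle. □

**Corollary 4.4.**

(a) *For $v\in W^{2,\infty}(\Omega)$ we have $\|v-R_hv\|_\infty\lesssim\varepsilon^2|v|_{W^{2,\infty}(\Omega)}$.*

(b) *If $v\in H^2(\Omega)$ and $|D^2v|\lesssim|x-c|^{\kappa-2}$, where $c\in\mathcal C$ and $1<\kappa<2$, then $\|I_hv-R_hv\|_\infty\lesssim\varepsilon^\kappa$.*

(c) *Let $c$ be a reentrant corner, $\lambda=\lambda_c$ and $s=s_{c,1}$. For small $h$ and $x\in\bar\Omega$ with $|x-c|\ge\varepsilon$,*

$$|(s-R_hs)(x)|\lesssim\varepsilon^{\lambda+1/2}|x-c|^{-1/2}.\tag{4.11}$$

*Proof.* We have $\sigma^{-2}\le\sum_{x'\in\mathcal C\cup\{x_0\}}(h+|x-x'|)^{-2}$. Thus $\|\sigma^{-1}\|\lesssim\ell_h$, which gives (a). By rearrangement,

$$\big\|\sigma^{-1}|x-c|^{\kappa-2}\big\|^2\lesssim\int_0^\infty(h+r)^{-2}r^{2\kappa-3}\,dr\lesssim h^{2\kappa-4}.$$

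This gives (b), since $\ell_hh^\kappa\le\varepsilon^\kappa$.

For (c), let $\rho=|x-c|$. Let $\eta$ be a cutoff on scale $\rho$ that equals $1$ on $B_{\rho/4}(c)$ and is supported in $B_{\rho/2}(c)$. By (a), the error for $(1-\eta)s$ is at most

$$C\varepsilon^2\rho^{\lambda-2}\le C\varepsilon^{\lambda+1/2}\rho^{-1/2}.$$

Since $|D^2(\eta s)|\lesssim r^{\lambda-2}$, (4.1) gives

$$\|\eta s-I_h(\eta s)\|_{H^1(\Omega)}\lesssim h^{1/2}\|r^{\lambda-2}\|_{L^{4/3}(\Omega_{2h}(c))}+h\|r^{\lambda-2}\|_{L^2(\Omega\setminus\Omega_h(c))}\lesssim h^\lambda.$$

For small $h$, Lemma 4.2 applies with radius $\min(\rho/12,1)$. It yields

$$|R_h(\eta s)(x)|\lesssim\ell_hh^{\lambda+1/2}\rho^{-1/2}\le\varepsilon^{\lambda+1/2}\rho^{-1/2}.\qquad\square$$

**4.4. Estimates for the Controls.** The analysis in [4] uses $\bar u\in H^1(\Omega)$, which can fail without (1.5) (Proposition 6.1). The next lemma takes its place.

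**Lemma 4.5.** *For both methods, $\|\bar y_h\|+\|\bar u_h\|\lesssim1$ and*

$$\|\bar u-Q_h\bar u\|+\|\bar u_h-\mathscr L_{h,g}\bar y_h\|\lesssim\varepsilon.$$

*Proof.* Let $f=\bar u-Q_h\bar u$ and $z=Sf$. As $f$ is orthogonal to $V_h$,

$$\|z\|^2_{H^1(\Omega)}=(f,z-Q_hz)\lesssim h\|f\|\,\|z\|_{H^1(\Omega)}.$$

Compare $z(x)$ with its mean over $\Omega_{h^2}(x)$, and use (2.2) and (4.2) with $q=2+|\ln h|$. This gives

$$\|z\|_\infty\lesssim h^{-4/q}\|z\|_{L^q(\Omega)}+h\|z\|_{C^{0,1/2}(\bar\Omega)}\lesssim\varepsilon\|f\|.$$

By (2.4), $\|f\|^2=(\bar u,\mathscr Lz)\lesssim\|z\|_\infty$. Hence $\|f\|\lesssim\varepsilon$.

For a large constant $C$, the function $y_h=R_h\zeta_g-C$ belongs to $K_h$, and $\mathscr L_{h,g}y_h=Q_h\mathscr L\zeta_g-C$. Its cost is therefore bounded in both methods, so $\|\bar y_h\|+\|\bar u_h\|\lesssim1$.

By (3.5), the functional $\Lambda(v_h)=(\bar y_h-y_d,v_h)+\beta a(\bar u_h,v_h)$ is nonnegative for $v_h\le0$. Thus

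$$|\Lambda(v_h)|\le|\Lambda(1)|\,\|v_h\|_\infty\lesssim\|v_h\|_\infty.$$

Taking $v_h=\bar u_h$ and using (4.3), we get $\|\bar u_h\|_{H^1(\Omega)}\lesssim\ell_h$. For the second method, (3.3) now gives

$$|(\mathscr L_{h,g}\bar y_h-\bar u_h,\phi_h)|=|(\bar u_h,\phi_h)_h-(\bar u_h,\phi_h)|\lesssim\varepsilon\|\phi_h\|\qquad\forall\,\phi_h\in V_h.$$

For the first method the left-hand side is zero. □

## 5. Convergence Analysis of the Two $P_1$ Finite Element Methods

**5.1. An Abstract Error Estimate.**

**Lemma 5.1.** *Let $y_h\in K_h$ and $e_h=y_h-\bar y_h$. Then*

$$\beta\|\mathscr L_he_h\|^2\le C\big(\varepsilon+\|\mathscr L_h(y_h-R_h\bar y)\|\big)\|\mathscr L_he_h\|-\int_{\mathfrak A}E_he_h\,d\nu.$$

*Proof.* Since $a(\bar u_h,e_h)=(\bar u_h,\mathscr L_he_h)$, (3.5) and (2.4) imply

$$\begin{aligned}\beta(\bar u-\bar u_h,\mathscr L_he_h)+(\bar y-\bar y_h,e_h)&\le\beta(\bar u,\mathscr L_he_h)+(\bar y-y_d,e_h)\\&=(\bar y-y_d,e_h-E_he_h)-\int_{\mathfrak A}E_he_h\,d\nu.\end{aligned}$$

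By (4.6), the first term on the last line is at most $Ch\|\mathscr L_he_h\|$. By (4.6)–(4.8) and Lemma 4.5,

$$\|\mathscr L_he_h-(\bar u-\bar u_h)\|+\|e_h-(\bar y-\bar y_h)\|\lesssim\varepsilon+\|\mathscr L_h(y_h-R_h\bar y)\|.$$

The lemma follows, since $\|e_h\|\lesssim\|\mathscr L_he_h\|$. □

**5.2. Concrete Error Estimates.** We first construct a suitable $y_h$. The set $\mathfrak A_0=\mathfrak A\setminus\mathcal C_1$ is compact, and $w$ is of class $W^{2,\infty}$ near it by (iii) and Proposition 2.2.

**Lemma 5.2.** *For small $h$ there is $y_h^*\in K_h$ with $\|\mathscr L_h(y_h^*-R_h\bar y)\|\lesssim\varepsilon$ such that $w_h=I_h\psi-y_h^*$ has the following properties.*

(a) *$w_h\le w+C\varepsilon^2$ on a neighborhood of $\mathfrak A_0$ in $\bar\Omega$ that is independent of $h$.*

(b) *For each $c\in\mathcal C_1$ there is a vertex $x_c$ with $|x_c-c|\lesssim\varepsilon$ and $w_h(x_c)\lesssim\varepsilon^2$.*

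*Proof.* Fix a small $r_1\le R_0/5$ such that, for $c\in\mathcal C_0\cup\mathcal C_1$, the closed disc $\bar B_{5r_1}(c)$ does not meet $\mathfrak A_0$. For $c\in\mathcal C_1$ we also require that Proposition 2.2(b) hold in this disc.

For each $c\in\mathcal C_0\cup\mathcal C_1$ choose two fixed radial cutoffs. The first, $\eta_c$, equals $1$ near $c$ and is supported in $B_{r_1}(c)$. The second, $\tilde\eta_c$, equals $1$ on $B_{2r_1}(c)$ and is supported in $B_{3r_1}(c)$. Put $v_c=\eta_c\bar y\in W^{2,4/3}(\Omega)$. By Proposition 2.2(a), $v_0=\bar y-\sum_cv_c$ belongs to $W^{2,\infty}(\Omega)$. Define

$$y_h^0=R_hv_0+\sum_cI_h(\tilde\eta_cR_hv_c)=R_h\bar y-\sum_cI_h\big((1-\tilde\eta_c)R_hv_c\big).$$

Apply Lemma 4.1(b) to $R_hv_c$, with $\eta=1-\tilde\eta_c$ and $f=0$. For small $h$, the set $A'$ has distance at least $r_1/2$ from $\operatorname{supp}v_c$. Covering it by a fixed number of discs of radius $r_1/12$, we get from Lemma 4.2 and (4.1) that $\|R_hv_c\|_{H^1(A')}\lesssim h^{1/2}h^{1/2}$. Therefore

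$$\|\mathscr L_h(y_h^0-R_h\bar y)\|\lesssim h.\tag{5.1}$$

Let $w_h^0=I_h\psi-y_h^0$. At the vertices we have

$$w_h^0-w=(v_0-R_hv_0)+\sum_c\tilde\eta_c(v_c-R_hv_c).$$

So Corollary 4.4(a), (b) and (4.4) give, at every vertex $x$,

$$|w_h^0(x)-w(x)|\le C_1\begin{cases}\ell_hh^{1/2}&\text{if }x\in B_{3r_1}(c),\ c\in\mathcal C_0,\\ \varepsilon^\kappa&\text{if }x\in B_{3r_1}(c),\ c\in\mathcal C_1,\\ \varepsilon^2&\text{otherwise},\end{cases}\tag{5.2}$$

where $\kappa$ is the exponent belonging to $c$.

For $c\in\mathcal C_1$, let $m_c=w_h^0(x_c)$ be the minimum of $w_h^0$ over the vertices in $B_{3r_1}(c)$. Since $c$ is a vertex and $w\ge0=w(c)$, (5.2) yields

$$|m_c|\lesssim\varepsilon^\kappa,\qquad|x_c-c|^\kappa\lesssim w(x_c)\lesssim\varepsilon^\kappa.$$

Now set

$$y_h^*=y_h^0+\sum_{c\in\mathcal C_1}m_cI_h\tilde\eta_c-C_1\varepsilon^2.$$

At vertices outside the discs $B_{3r_1}(c)$, we have $w_h\ge0$ by (5.2). At vertices in $B_{2r_1}(c)$ with $c\in\mathcal C_1$, we have $w_h\ge0$ by the definition of $m_c$. At the remaining vertices, $w$ is bounded below by a positive constant and $w_h-w\to0$ uniformly. Thus $y_h^*\in K_h$ for small $h$.

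We have $\mathscr L_h1=1$, and Lemma 4.1(b) with $v_h=f=1$ gives $\|\mathscr L_hI_h\tilde\eta_c\|\lesssim1$. With (5.1), this proves $\|\mathscr L_h(y_h^*-R_h\bar y)\|\lesssim\varepsilon$.

Part (a) follows from (5.2) and the bound $|w-I_hw|\lesssim h^2$ near $\mathfrak A_0$. Part (b) holds because $w_h(x_c)=C_1\varepsilon^2$. □

The next lemma is the one-sided estimate mentioned in the introduction.

**Lemma 5.3.** *Let $h$ be small and $w_h$ be as in Lemma 5.2. Every $e_h\in V_h$ with $e_h\ge-w_h$ satisfies*

$$E_he_h\ge-C\varepsilon\big(\varepsilon+\|\mathscr L_he_h\|\big)\qquad\text{on }\mathfrak A.$$

*Proof.* Let $z=E_he_h$ and $N=\|\mathscr L_he_h\|$. By (2.1) with $p=2$,

$$z=z_0+\sum_{c\text{ reentrant}}b_cs_{c,1},\qquad\|z_0\|_{H^2(\Omega)}+\sum|b_c|\lesssim N,\qquad\partial z_0/\partial n=0.$$

An affine function with zero normal derivative on both edges of a corner is constant. So on the unit sector, the $H^2$ seminorm is equivalent to the $H^2$ norm modulo constants for functions with these boundary conditions. By scaling and the embedding $H^2\subset C^{0,\gamma}$,

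$$|z_0(x')-z_0(x)|\le C_\gamma\,\rho\,\big(|x'-x|/\rho\big)^\gamma N\qquad\forall\,x,x'\in\overline{\Omega_\rho(c)},\tag{5.3}$$

for every corner $c$, $0<\rho\le R_0$ and $0<\gamma<1$.

Given $x\in\mathfrak A$, we shall find $x'\in\bar\Omega$ such that

$$w_h(x')\le C\varepsilon^2,\qquad|z_0(x')-z_0(x)|\le C\varepsilon N,\tag{5.4}$$

$$b_c\big(R_hs_{c,1}(x')-s_{c,1}(x)\big)\le C\varepsilon N\quad\text{for every reentrant corner }c.\tag{5.5}$$

This suffices. Indeed, $e_h=R_hz$, and $\|z_0-R_hz_0\|_\infty\lesssim\varepsilon N$ by (4.4). Hence

$$z(x)\ge e_h(x')-C\varepsilon N\ge-w_h(x')-C\varepsilon N\ge-C\varepsilon(\varepsilon+N).$$

Fix $r_2\le R_0/2$ so that the following holds for each reentrant corner $c$. If $c\notin\mathfrak A$, then $B_{2r_2}(c)$ does not meet $\mathfrak A$. If $c\in\mathfrak A$, then $w$ is of class $W^{2,\infty}$ and Lemma 5.2(a) applies on $\overline{\Omega_{2r_2}(c)}$.

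*Case 1: $x\in\mathfrak A_0$ has distance at least $r_2$ from all reentrant corners.* Take $x'=x$. Then (5.4) follows from Lemma 5.2(a), and (5.5) follows from (4.11), because $\lambda_c+\frac12>1$.

*Case 2: $x=c\in\mathcal C_1$.* Take $x'=x_c$. Then (5.4) follows from Lemma 5.2(b) and from (5.3) with $\rho\approx\varepsilon$. The singular functions in (5.5) vanish at $x$ and $x'$, so (5.5) again follows from (4.11).

*Case 3: $\rho=|x-c|<r_2$ for a reentrant corner $c$.* Then $c\in\mathfrak A$. We shall have $|x'-x|\lesssim\varepsilon$, so the other reentrant corners are handled as in Case 2.

Write $\lambda=\lambda_c$ and $s=s_{c,1}$. Replacing $\theta$ by $\omega_c-\theta$ changes the sign of $s$, so we may assume that $b_c\ge0$. It is then enough to obtain (5.4) and

$$R_hs(x')\le s(x).\tag{5.6}$$

Let $M\ge2$ be a large constant, independent of $h$, $x$ and $e_h$.

Suppose first that $\rho\le M\varepsilon$. Take $x'$ on the edge $\theta=\omega_c$ with $|x'-c|=4M\varepsilon$. Then

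$$s(x)-s(x')\ge(4^\lambda-1)(M\varepsilon)^\lambda\ge(M\varepsilon)^\lambda,$$

whereas (4.11) gives $|(s-R_hs)(x')|\le C\varepsilon^\lambda$, with $C$ independent of $M$. So (5.6) holds for large $M$. The bounds (5.4) follow from Proposition 2.2(c), Lemma 5.2(a), and (5.3) with radius $4M\varepsilon$.

Suppose next that $\rho>M\varepsilon$, and let $(\rho,\theta)$ be the polar coordinates of $x$. Put

$$\delta=M(\varepsilon/\rho)^{\lambda+1/2}.$$

Since $\lambda>\frac12$, we have $\delta\le M^{1/2-\lambda}\le\frac1{10}$ for large $M$. Choose $x'$ with polar coordinates

$$\begin{cases}((1-\delta)\rho,\ \theta)&\text{if }\cos(\lambda\theta)\ge\frac12,\\ ((1+\delta)\rho,\ \theta)&\text{if }\cos(\lambda\theta)\le-\frac12,\\ (\rho,\ \theta+\delta)&\text{otherwise.}\end{cases}$$

In each case the segment $[x,x']$ lies in $\bar\Omega$, $|x'-c|\ge\frac9{10}\rho\ge\varepsilon$, and

$$s(x)-s(x')\ge c_0\,\delta\rho^\lambda=c_0M\varepsilon^{\lambda+1/2}\rho^{-1/2}$$

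with an absolute constant $c_0>0$. By (4.11), (5.6) holds for large $M$. We now fix $M$.

We have $|x'-x|\le\delta\rho\le M\varepsilon$. Moreover $\nabla w(x)\cdot(x'-x)=0$, because $x$ minimizes $w$ and the displacement is tangential when $x\in\partial\Omega$. Thus $w(x')\lesssim\varepsilon^2$, and Lemma 5.2(a) gives the first bound in (5.4). For the second, apply (5.3) with radius $2\rho$ and $\gamma=1/(\lambda+\frac12)<1$:

$$|z_0(x')-z_0(x)|\lesssim\rho\,\delta^\gamma N=M^\gamma\varepsilon N.\qquad\square$$

We can now prove the main result.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, let (i)–(iii) hold, and let the meshes be shape-regular and satisfy (3.1). Let $(\bar y,\bar u)$ solve (1.1)–(1.3), and let $(\bar y_h,\bar u_h)$ be given by (3.2) or (3.4). Then*

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|+\|R_h\bar y-\bar y_h\|_{H^1(\Omega)}+\|R_h\bar y-\bar y_h\|_{\infty}\le Ch(1+|\ln h|)^{1/2},$$

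*with $C$ independent of $h$.*

*Proof.* For small $h$, let $e_h=y_h^*-\bar y_h$ and $N=\|\mathscr L_he_h\|$. Since $\bar y_h\le I_h\psi$, we have $e_h\ge-w_h$. Lemmas 5.1–5.3 give $N^2\lesssim\varepsilon N+\varepsilon^2$, so $N\lesssim\varepsilon$. By Lemma 5.2,

$$\|\mathscr L_h(R_h\bar y-\bar y_h)\|\lesssim\varepsilon.\tag{5.7}$$

For $h$ bounded away from zero, (5.7) holds because its left-hand side is bounded, by (4.8) and Lemma 4.5.

The estimate for the control follows from (5.7), (4.8) and Lemma 4.5. The other three follow from (5.7), (4.7) and (4.6). □

The standard bound $\|\bar y-R_h\bar y\|_{H^1(\Omega)}\lesssim h^\tau$ [4, (4.19)] uses only (1.2). We therefore recover the state estimates of [4, Theorems 5.1, 5.2, 6.1 and 6.2] without (1.5).

**Corollary 5.2.** *Under the assumptions of Theorem 5.1,*

$$\|\bar y-\bar y_h\|_\infty\le C\varepsilon+\|\bar y-R_h\bar y\|_\infty.$$

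*If the meshes are quasi-uniform, or graded as in [4], then also $\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C(\varepsilon+h^\tau)$, with $\tau$ as in (1.6).*

## 6. Sharpness and Three Dimensions

Without (1.5), the multiplier can be a point mass at a corner, even for an affine obstacle. In this section the problem and its notation are also used in $\mathbb R^3$.

**Proposition 6.1.** *Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, $g=0$ and $\beta=1$. There are a Lipschitz function $y_d$ and an affine function $\psi$ such that $\bar u\notin H^1(\Omega)$ and, on quasi-uniform meshes with $h$ small,*

$$\inf_{v_h\in V_h}\|\bar u-v_h\|\gtrsim h^{2-d/2}.$$

*Thus the power of $h$ in (1.7) cannot be increased, and (1.7) fails in three dimensions.*

*Proof.* Let $\Gamma$ be the decaying fundamental solution of $-\Delta+1$ in $\mathbb R^d$. Define

$$\bar u=-2^d\sum_{j\in\mathbb Z^d}\Gamma(\cdot-2j),\qquad\bar y=-2^d\sum_{j\in\mathbb Z^d}(\Gamma*\Gamma)(\cdot-2j).$$

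Even periodic extension shows that $\bar y=S\bar u$ and that $(\bar u,\mathscr Lz)=-z(0)$ for $z\in V$.

The convolution $\Gamma*\Gamma$ equals $|x|K_1(|x|)/(4\pi)$ for $d=2$, where $K_1$ is the modified Bessel function, and $e^{-|x|}/(8\pi)$ for $d=3$. Hence $\bar y$ is Lipschitz, say with constant $L$. Put

$$y_d=\bar y,\qquad\psi=\bar y(0)+L(x_1+\dots+x_d).$$

Then $w\ge0=w(0)$ and (2.3) holds, so $(\bar y,\bar u)$ is the optimal pair.

Near the origin, $\bar u=-c_d\Phi+b$, where $c_d>0$ and $b$ is continuous. Here $\Phi=\ln(1/|x|)$ for $d=2$ and $\Phi=1/|x|$ for $d=3$. In particular $\bar u\notin H^1(\Omega)$.

Let $T$ be an element with vertex $0$. The set $h^{-1}T$ lies in the closed unit ball and contains a ball of fixed radius. By compactness, the $L^2$ distance from $\Phi$ to the affine functions on such balls has a positive lower bound. By scaling, the corresponding distance on $T$ is $\gtrsim h^{2-d/2}$. Since $\|b-b(0)\|_{L^2(T)}=o(h^{d/2})$, the result follows. □

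Some additional hypothesis is therefore needed in three dimensions. It was left open in [4, Section 8] whether (1.5) keeps the active set away from the boundary there. It does when the inequality is uniform.

**Proposition 6.2.** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Assume (i), (ii), $\psi\in W^{2,\infty}(\Omega)$, and $\partial\psi/\partial n-g\ge\delta>0$ a.e. on $\partial\Omega$. Then $\mathfrak A\cap\partial\Omega=\emptyset$.*

*Proof.* We still have $V\subset C(\bar\Omega)$, and (2.3) holds. If $f\ge0$, then $Sf\ge0$, and (2.3) with $z=-Sf$ gives $(U,f)\ge0$. Thus $U\ge0$, and $\bar u$ is bounded above. It follows that

$$\Delta w=\Delta\psi+\bar u-\bar y\le C.$$

Suppose that $w(x_0)=0$ for some $x_0\in\partial\Omega$. Near $x_0$, the domain is a cone over a subset $\Sigma$ of the unit sphere. Put $m(r)=\int_\Sigma w(x_0+r\vartheta)\,d\vartheta$. Green's formula with radial test functions gives, for almost all small $r$ and some $c_0>0$,

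$$r^2m'(r)=\int_{\Omega_r(x_0)}\Delta w\,dx-\int_{\partial\Omega\cap B_r(x_0)}\Big(\frac{\partial\psi}{\partial n}-g\Big)ds\le Cr^3-c_0\delta r^2<0.$$

Since $m(0+)=0$, this contradicts $w\ge0$. □

## 7. Concluding Remarks

In the plane, under (i)–(iii), neither the sign condition (1.5) nor mesh grading is needed for the control estimate (1.7). The constant depends on the data, in particular through the radii $r_1$ and $r_2$ of Section 5, and we do not claim that it is uniform under perturbations of the data. Proposition 6.1 does not decide whether the logarithmic factor is necessary.

In three dimensions, Proposition 6.2 supplies the compactness of the active set that was missing in [4], but we have not carried out the error analysis there. The borderline case $\partial\psi/\partial n=g$ on a nonconvex polyhedron would require analogues of Proposition 2.2 and Lemma 5.3 along edges.
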